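\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\I}{\mathbb I_d}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\zero}{\boldsymbol 0}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Hb}{\overline H}
\newcommand{\CTP}{\mathrm{CTP}}
\newcommand{\VaR}{\mathrm{VaR}}

\title{Mutual asymptotic independence of elliptical copulas\\ and its limits in higher dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

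\begin{document}
\maketitle

\begin{abstract}
Das and Fasen-Hartmann showed that a Gaussian copula with positive definite correlation matrix $\Sigma$ is \emph{mutually asymptotically independent} exactly when $\Sigma_S^{-1}\one>\zero$ for all non-empty index sets $S$. We give a necessary and sufficient condition for mutual, and for $k$-wise, asymptotic independence of every elliptical copula. The radial distribution is arbitrary and $\Sigma$ may be singular. An unbounded radius enters the condition only through one index $\theta\in[1,\infty]$, and the Gaussian criterion is the case $\theta=1$ of rapid variation. If $\theta>1$, the dimension itself becomes an obstruction. Given the unbounded radius of a spherical vector in dimension $d\ge3$, some correlation matrix yields mutual asymptotic independence if and only if $\theta\le (d+1)/(d-1)$ for odd $d$, or $\theta^2\le(d+2)/(d-2)$ for even $d$. At equality that matrix is unique. Finally, for positive definite $\Sigma$, we find the exact worst-case upper limit of conditional tail probabilities over all unbounded radii whose index obeys a given finite bound.
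\end{abstract}

\section{Introduction}\label{sec:intro}

Whether several risks tend to be extreme together is usually decided one pair at a time, by the condition of Sibuya \cite{Sib}. Pairwise comparisons miss the situation where no single extreme component makes another one extreme, but a group of them does. To detect it, Das and Fasen-Hartmann \cite{DF} introduced the following notions. A random vector in $\R^d$ with continuous marginals and survival copula $\widehat C$ is \emph{$k$-wise asymptotically independent} if
\begin{equation}\label{eq:def}
\lim_{u\downarrow0}\frac{\widehat C_S(u,\dots,u)}{\widehat C_{S\setminus\{\ell\}}(u,\dots,u)}=0
\qquad\text{whenever } 2\le|S|\le k\text{ and }\ell\in S.
\end{equation}
Here $\widehat C_S$ is the survival copula of the components in $S\subseteq\{1,\dots,d\}$, and $0/0:=0$. The cases $k=2$ and $k=d$ are called \emph{pairwise} and \emph{mutual} asymptotic independence. Their main result \cite[Theorem 3.9]{DF} says that a Gaussian copula with positive definite correlation matrix $\Sigma$ is mutually asymptotically independent if and only if
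\begin{equation}\label{eq:gauss}
\Sigma_S^{-1}\one>\zero\qquad\text{for all non-empty } S\subseteq\{1,\dots,d\}.
\end{equation}

The Gaussian copula belongs to the elliptical family, whose members are specified by a correlation matrix and a random radius $R$. The joint tails of this family are well understood when $R$ has a regular tail. A regularly varying radius produces tail dependence; see Hult and Lindskog \cite{HL} and Schmidt \cite{Sch}, who also relates tail dependence to O-regular variation. For $R$ in the Gumbel max-domain of attraction and positive definite $\Sigma$, Hashorva \cite{Has} obtained exact asymptotics of joint tail probabilities, and Wang and Ling \cite{WL} developed these for copulas with a Weibull-type radius. For unbounded radii in the Gumbel domain, the criterion \eqref{eq:gauss} can be deduced from Hashorva's asymptotics, and we do not regard that case as new. Balkema and Nolde \cite{BN} give sufficient conditions for pairwise asymptotic independence which cover rapidly varying density generators. Engelke, Opitz and Wadsworth \cite{EOW} treat bivariate scale mixtures for a range of tail classes.

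In this paper we decide \eqref{eq:def} for all elliptical copulas. A bounded radius is easily dealt with (Remark~\ref{rem:bounded}). For an unbounded radius, the only feature that matters is
\begin{equation}\label{eq:theta}
\theta=\theta(R):=\inf\Big\{c>1:\ \lim_{t\to\infty}\frac{\P(R>ct)}{\P(R>t)}=0\Big\}\in[1,\infty],
\end{equation}
where $\inf\emptyset=\infty$. With no assumption on $R$ other than unboundedness, we obtain three results:
\begin{enumerate}[(i)]
\item a necessary and sufficient condition, in terms of $\theta$ and a possibly singular $\Sigma$, for mutual and for $k$-wise asymptotic independence (Theorems~\ref{thm:main} and~\ref{thm:kwise});
\item for every $d\ge3$ and $k$, the largest $\theta$ that is compatible with $k$-wise asymptotic independence, together with the unique extremal correlation matrix (Theorem~\ref{thm:dim});
\item for positive definite $\Sigma$, the exact worst-case upper limit of conditional tail probabilities under a finite bound on $\theta$ (Theorem~\ref{thm:risk}).
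\end{enumerate}
For positive definite $\Sigma$, the condition for mutual asymptotic independence in (i) consists of \eqref{eq:gauss} together with
\begin{equation}\label{eq:gap}
\one^\top\Sigma_S^{-1}\one\ \ge\ \theta^2\;\one^\top\Sigma_{S\setminus\{\ell\}}^{-1}\one
\qquad\text{whenever }|S|\ge2\text{ and }\ell\in S.
\end{equation}
The Gaussian radius has $\theta=1$, and then \eqref{eq:gap} follows from \eqref{eq:gauss}. So the theorem of \cite{DF} is a special case. Our proof uses neither that theorem nor exact joint tail asymptotics; in this generality the ratios in \eqref{eq:def} need not even converge.

Section~\ref{sec:pair} introduces the model and discusses pairs. Sections~\ref{sec:mutual} and~\ref{sec:kwise} treat mutual and $k$-wise asymptotic independence. Section~\ref{sec:risk} gives the application to risk contagion, and Section~\ref{sec:concl} concludes. The proofs are collected in the Appendix.

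\subsection*{Notations}
We write $\I=\{1,\dots,d\}$. For a matrix $\Sigma=(\rho_{ij})$, the block with rows $S$ and columns $T$ is $\Sigma_{ST}$, and $\Sigma_S=\Sigma_{SS}$. A correlation matrix is a positive semidefinite matrix with unit diagonal. The vectors $\zero$ and $\one$ have the dimension required by the context, and inequalities between vectors hold in every component. The Euclidean inner product and norm are $\ip{\cdot}{\cdot}$ and $\|\cdot\|$.

\section{Pairwise asymptotic independence}\label{sec:pair}

Fix $d\ge2$ and $n\ge2$. Let $U$ be uniform on the unit sphere of $\R^n$, and let $R>0$ be independent of $U$, with tail $\Hb(t)=\P(R>t)$. Given unit vectors $a_1,\dots,a_d\in\R^n$, put
\begin{equation}\label{eq:model}
X_i=R\,\ip{a_i}{U},\qquad \rho_{ij}=\ip{a_i}{a_j},\qquad i,j\in\I .
\end{equation}
The $X_i$ have a common continuous distribution, and their joint law depends on the $a_i$ only through $\Sigma=(\rho_{ij})$. We denote their copula by $C^{\Sigma,R}$, suppressing $n$.

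Every elliptical distribution with continuous marginals has such a copula, by the representation of \cite{CHS}. (In rank one the copula does not depend on the radius, so $n\ge2$ is no restriction.) If $n\ge d$, every $d\times d$ correlation matrix can occur. The Gaussian copula corresponds to $R=\|N\|$, where $N$ is standard normal in $\R^n$.

\begin{definition}[Radial index]
The radius $R$ is \emph{unbounded} if $\Hb(t)>0$ for all $t$. In that case the number $\theta$ in \eqref{eq:theta} is its \emph{index}.
\end{definition}

By monotonicity, $\Hb(ct)/\Hb(t)$ tends to zero for every $c>\theta$, and has a positive upper limit for $1<c<\theta$. In particular, $\theta=1$ means that $\Hb$ is rapidly varying. For pairs, the index acts as a ceiling on the correlation.

\begin{proposition}\label{prop:pair}
Let $R$ be unbounded with index $\theta$, and let $i\ne j$. Then $(X_i,X_j)$ is asymptotically independent if and only if $\rho_{ij}<1$ and $\rho_{ij}\le2\theta^{-2}-1$.
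\end{proposition}

\begin{remark}\label{rem:inv}
Let $W$ be independent of $R$, with upper endpoint $1$. For $b>1$ and $t>0$,
\[
\P(W>1/b)\,\Hb(bt)\le\P(RW>t)\le\Hb(t).
\]
As $b$ can be taken close to $1$, the tails of $RW$ and $R$ have the same index. Taking $W=\ip{a_1}{U}$ shows that $\theta$ can be computed from the tail of $X_1$ alone.
\end{remark}

\subsection{Examples}

\begin{example}[Index $1$ and index $\infty$]
Every unbounded radius in the Gumbel max-domain of attraction is rapidly varying \cite[Section 3.3]{EKM}, so $\theta=1$. A geometric radius also has $\theta=1$, although it lies in no max-domain of attraction. A regularly varying radius, such as that of a Student copula, has $\theta=\infty$.
\end{example}

\begin{example}[Rounded Gaussian radius]\label{ex:round}
For $\vartheta\in(1,\infty)$, let $R_\vartheta$ be $\|N\|$ rounded up to an integer power of $\vartheta$. Then
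\[
\P(R_\vartheta>t)=\P(\|N\|>\vartheta^m),\qquad \vartheta^m\le t<\vartheta^{m+1}.
\]
The ratio in \eqref{eq:theta} tends to zero for $c=\vartheta$, whereas for $1<c<\vartheta$ it equals $1$ at $t=\vartheta^m$. Hence $\theta(R_\vartheta)=\vartheta$, although $\|N\|\le R_\vartheta<\vartheta\|N\|$.

The index is unchanged if we round only when $\|N\|$ exceeds a high level. Then $X$ coincides with a Gaussian vector with probability as close to $1$ as we wish. By Remark~\ref{rem:inv}, it is also unchanged if we give $R_\vartheta$ a density by multiplying it by an independent uniform variable on $(0,1)$.
\end{example}

\section{Mutual asymptotic independence}\label{sec:mutual}

For non-empty $S\subseteq\I$, let
\[
K_S=\{y\in\R^n:\ip{a_i}{y}\ge1\ \forall i\in S\},\qquad
\kappa_S=\inf_{y\in K_S}\|y\|^2\in[1,\infty].
\]
This number depends only on $\Sigma_S$. If $\Sigma_S$ is invertible, then $\kappa_S=\min_{z\ge\one}z^\top\Sigma_S^{-1}z$, which is the Gaussian tail order found in \cite{DF}. By Gordan's theorem of the alternative, $\kappa_S=\infty$ if and only if $\sum_{i\in S}\lambda_ia_i=0$, equivalently $\Sigma_S\lambda=\zero$, for some non-zero $\lambda\ge\zero$. In that case the components in $S$ cannot all be positive.

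\begin{definition}[Well-centered set]
A non-empty set $S\subseteq\I$ is \emph{well-centered} if $\Sigma_S$ is invertible and $\Sigma_S^{-1}\one>\zero$.
\end{definition}

We borrow the term from mesh generation \cite{VHGR}. Up to a positive factor, $\Sigma_S^{-1}\one$ lists the barycentric coordinates of the circumcenter of the simplex with vertices $a_i$, $i\in S$. For a well-centered set, $\kappa_S=\one^\top\Sigma_S^{-1}\one$ (Lemma~\ref{lem:qp}). The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $C^{\Sigma,R}$ be an elliptical copula whose radius is unbounded with index $\theta\in[1,\infty]$. The matrix $\Sigma$ may be singular. Then $C^{\Sigma,R}$ is mutually asymptotically independent if and only if every $S\subseteq\I$ with $|S|\ge2$ and $\kappa_S<\infty$ satisfies
\begin{equation}\label{eq:main}
S\text{ is well-centered}\qquad\text{and}\qquad
\kappa_S\ge\theta^2\kappa_{S\setminus\{\ell\}}\quad\forall\,\ell\in S.
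\end{equation}
In particular, for positive definite $\Sigma$ this holds if and only if \eqref{eq:gauss} and \eqref{eq:gap} hold.
\end{theorem}

The proof is in Appendix~\ref{app:A}. Note that equality is allowed in the second part of \eqref{eq:main}, whether or not the infimum in \eqref{eq:theta} is attained. This is why a single number suffices to describe the radius, critical cases included. The theorem also identifies the exact range of validity of the Gaussian criterion.

\begin{corollary}\label{cor:rapid}
Let $R$ be unbounded and $n\ge d$. The following are equivalent.
\begin{enumerate}[(a)]
\item For every positive definite correlation matrix $\Sigma\in\R^{d\times d}$, the copula $C^{\Sigma,R}$ is mutually asymptotically independent if and only if \eqref{eq:gauss} holds.
\item The tail of $R$ is rapidly varying.
\end{enumerate}
\end{corollary}

\begin{remark}[Bounded radius]\label{rem:bounded}
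Suppose that $R$ has a finite upper endpoint $\omega$. Then $X_i$ has upper endpoint $\omega$, while
\[
\min(X_i,X_j)\le (X_i+X_j)/2\le\omega\sqrt{(1+\rho_{ij})/2}.
\]
If $\rho_{ij}<1$ for all $i\ne j$, every numerator in \eqref{eq:def} therefore vanishes for small $u$, and mutual asymptotic independence holds by the convention $0/0=0$. Otherwise two components coincide and pairwise asymptotic independence fails.
\end{remark}

\subsection{Examples}

\begin{example}[Singular Gaussian copulas]
A Gaussian copula with an arbitrary correlation matrix is mutually asymptotically independent if and only if every non-empty $S$ has one of two properties: it is well-centered, or $\Sigma_S$ has a non-zero non-negative null vector. By Lemma~\ref{lem:qp}(d), this forces $\operatorname{rank}\Sigma\ge d/2$. The vector $(N_1,-N_1,\dots,N_m,-N_m)$ with independent standard normal $N_i$ attains this bound.
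\end{example}

Many elliptical models used in practice are normal variance mixtures, for which $R=V\|N\|$ with $V>0$ independent of $N$. They obey a dichotomy, whatever the law of $V$.

\begin{corollary}[Normal variance mixtures]\label{cor:mix}
If $R=V\|N\|$ as above, then $\theta\in\{1,\infty\}$. Consequently, for positive definite $\Sigma$, mutual asymptotic independence holds if and only if \eqref{eq:gauss} holds and at least one pair of components is asymptotically independent.
\end{corollary}

\section{$k$-wise asymptotic independence}\label{sec:kwise}

Proposition~\ref{prop:pair} and Theorem~\ref{thm:main} are the two ends of the following characterization.

\begin{theorem}\label{thm:kwise}
Let $R$ be unbounded with index $\theta$, and let $k\in\{2,\dots,d\}$. Then $C^{\Sigma,R}$ is $k$-wise asymptotically independent if and only if \eqref{eq:main} holds for every $S\subseteq\I$ with $2\le|S|\le k$ and $\kappa_S<\infty$.
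\end{theorem}

When $\theta>1$, condition \eqref{eq:main} requires $\kappa_S$ to grow geometrically along every chain of index sets. It is natural to ask whether any correlation matrix can achieve this. For $2\le s\le d-1$, define
\[
\Theta(d,s)=\sqrt{\frac{s\,(d+1-s)}{(s-1)(d-s)}}.
\]

\begin{theorem}\label{thm:dim}
Let $n\ge d\ge3$, $k\in\{2,\dots,d\}$ and $s=\min(k,\lceil d/2\rceil)$. Let $R$ be unbounded with index $\theta$.
\begin{enumerate}[(a)]
\item If $\theta<\Theta(d,s)$, then $C^{\Sigma,R}$ is $k$-wise asymptotically independent for some positive definite correlation matrix $\Sigma\in\R^{d\times d}$.
\item If $\theta=\Theta(d,s)$, it is so for exactly one correlation matrix, namely the singular matrix with $\rho_{ij}=-1/(d-1)$ for all $i\ne j$.
\item If $\theta>\Theta(d,s)$, it is so for no correlation matrix.
\end{enumerate}
In particular, the threshold for mutual asymptotic independence is
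\[
\Theta(d,\lceil d/2\rceil)=
\begin{cases}
(d+1)/(d-1),& d\text{ odd},\\[2pt]
\sqrt{(d+2)/(d-2)},& d\text{ even}.
\end{cases}
\]
\end{theorem}

The threshold tends to $1$ as $d\to\infty$, so $\theta=1$ is the only index compatible with mutual asymptotic independence in all dimensions. The proof, given in Appendix~\ref{app:B}, sums the partial correlations of order $s-2$ in two ways. For $s=2$ it comes down to the classical fact that among $d$ unit vectors, two have inner product at least $-1/(d-1)$. For larger $s$, the summation is in the spirit of Garland's local-to-global method \cite{Gar}.

\subsection{Examples}

\begin{example}[Uncorrelated components]
For the identity matrix, $\kappa_S=|S|$. Hence $k$-wise asymptotic independence holds if and only if $\theta^2\le k/(k-1)$. By Example~\ref{ex:round}, for every $k\in\{2,\dots,d-1\}$ there is a spherical distribution which is $k$-wise but not $(k+1)$-wise asymptotically independent. In \cite[Section 4]{DF} this separation is obtained for Gaussian copulas through the choice of $\Sigma$. Here it comes from the radius alone.
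\end{example}

\begin{example}[Rounding by at most ten percent]
Take $n=d$ and $R=R_{1.1}$. A pair is asymptotically independent if and only if its correlation is at most $2/1.21-1\approx0.653$. For $d\le20$, some positive definite matrix gives mutual asymptotic independence. For $d=21$, only the matrix with all correlations equal to $-1/20$ does. For $d\ge22$, no correlation matrix does.
\end{example}

\section{Implications for risk management under an ambiguous radius}\label{sec:risk}

Let $Z$ have continuous marginals and copula $C^{\Sigma,R}$, with $\Sigma$ positive definite. Fix a non-empty $J\subseteq\I\setminus\{1\}$ and put $J^*=J\cup\{1\}$. Following \cite[Section 5]{DF}, we measure contagion from $J$ to the first component by the conditional tail probability
\[
\CTP_\gamma=\P\big(Z_1>\VaR_\gamma(Z_1)\mid Z_j>\VaR_\gamma(Z_j)\ \forall j\in J\big)
=\frac{\widehat C_{J^*}(\gamma,\dots,\gamma)}{\widehat C_J(\gamma,\dots,\gamma)},
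\]
where $\VaR_\gamma$ is the $(1-\gamma)$-quantile. We regard $\Sigma$ and $n$ as known and the radius as ambiguous. Let $\mathcal R_\vartheta$ be the class of unbounded radii of index at most $\vartheta$. For non-empty $S\subseteq\I$, define
\begin{equation}\label{eq:psi}
r_S=\sqrt{\kappa_S},\qquad \psi_S(r)=\P\big(r\ip{a_i}{U}>1\ \forall i\in S\big),\quad r>0.
\end{equation}

The point of $K_J$ closest to the origin is $y_J=\sum_{i\in I}w_ia_i$, with all $w_i>0$, for a unique $I\subseteq J$ (Lemma~\ref{lem:qp} and linear independence). For $j\notin I$, put $\mu_j=\ip{a_j}{y_J}=\Sigma_{\{j\}I}\Sigma_I^{-1}\one$, and let $J^0=\{j\in J\setminus I:\mu_j=1\}$. Finally, let $(Y_j)_{j\notin I}$ be centered Gaussian with covariance matrix $\Sigma_{I^c}-\Sigma_{I^cI}\Sigma_I^{-1}\Sigma_{II^c}$.

\begin{theorem}\label{thm:risk}
Let $\Sigma$ be positive definite, and let $R$ be unbounded with index $\theta$.
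\begin{enumerate}[(a)]
\item If $\theta=1$, then
\[
\lim_{\gamma\downarrow0}\CTP_\gamma=
\begin{cases}
0,&\mu_1<1,\\
\P(Y_1>0\mid Y_j>0\ \forall j\in J^0),&\mu_1=1,\\
1,&\mu_1>1.
\end{cases}
\]
\item If $\theta<\infty$ and $\kappa_J<\kappa_{J^*}<\theta^2\kappa_J$, then
$0=\liminf_{\gamma\downarrow0}\CTP_\gamma<\limsup_{\gamma\downarrow0}\CTP_\gamma$.
\item For every $\vartheta\in(1,\infty)$,
\[
\max_{R\in\mathcal R_\vartheta}\ \limsup_{\gamma\downarrow0}\CTP_\gamma
=\sup_{r_J<r\le\vartheta r_J}\frac{\psi_{J^*}(r)}{\psi_J(r)}.
\]
The maximum is attained by the rounded Gaussian radius $R_\vartheta$, for all $\Sigma$ and $J$ at once.
\end{enumerate}
\end{theorem}

The Gaussian orthant probabilities in (a) already appear in \cite{Has} for the Gumbel domain. Part (a) shows that rapid variation is enough for this limit. The proof is in Appendix~\ref{app:C}.

\begin{example}
For $d=n=2$, the functions $\psi_S$ are normalized arc lengths, and the worst case in (c) equals
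\[
\max\Big\{0,\ 1-\frac{\arccos\rho_{12}}{2\arccos(1/\vartheta)}\Big\}.
\]
For $\rho_{12}=0.9$ and $\vartheta=1.1$ this is about $0.475$, while the Gaussian limit is $0$.
\end{example}

\section{Conclusion}\label{sec:concl}

For an elliptical copula with unbounded radius, mutual asymptotic independence has two parts. The first is a geometric condition on $\Sigma$, which is the same for all radii and reduces to the Gaussian criterion of \cite{DF} when $\Sigma$ is positive definite. The second is a growth condition on the numbers $\kappa_S$, governed by the index $\theta$. The second part is automatic under rapid variation. Otherwise it restricts the correlations, and in high enough dimension it cannot be met at all. A change in the radius that is bounded by a small factor and confined to the far tail can therefore change the assessment of joint extremes qualitatively.

\appendix

\section{Proofs of Sections \ref{sec:pair} and \ref{sec:mutual} and of Theorem \ref{thm:kwise}}\label{app:A}

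Throughout the Appendix, $R$ is unbounded. With $\psi_S$ and $r_S$ from \eqref{eq:psi}, put
\[
p_S(t)=\P(X_i>t\ \forall i\in S)=\E\,\psi_S(R/t),\qquad t>0.
\]
The function $u(t)=\P(X_1>t)$ is continuous and positive, and it decreases to $0$. Moreover, $\widehat C_S(u(t),\dots,u(t))=p_S(t)$. So the ratios in \eqref{eq:def} may be replaced by $p_S(t)/p_{S\setminus\{\ell\}}(t)$, with $t\to\infty$.

If $\kappa_S<\infty$, let $y_S$ be the unique point of the closed convex set $K_S$ closest to the origin. Let $L_S$ be the span of $\{a_i:i\in S\}$. We set $L_\emptyset=\{0\}$, $y_\emptyset=0$ and $\kappa_\emptyset=0$. If $a_i\notin L_T$, then $e_{i|T}$ denotes the projection of $a_i$ on $L_T^\perp$, normalized to unit length.

The function $\psi_S$ is non-decreasing. It is continuous because each $\ip{a_i}{U}$ has no atoms. Furthermore,
\begin{equation}\label{eq:support}
\psi_S(r)>0\iff r>r_S.
\end{equation}
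Indeed, if $r>r_S$, the inequalities in \eqref{eq:psi} hold for $U$ near $y_S/r_S$. Conversely, if they hold at a unit vector $v$, then $r'v\in K_S$ for some $r'\in(0,r)$, so $r>r_S$. It follows that $p_S\equiv0$ if $\kappa_S=\infty$, and that $p_S>0$ everywhere otherwise.

We need three lemmas. For invertible $\Sigma_S$, parts (a) and (b) of the first are standard; see \cite{HH}.

\begin{lemma}\label{lem:qp}\mbox{}
\begin{enumerate}[(a)]
\item If $S$ is well-centered and $w=\Sigma_S^{-1}\one$, then $y_S=\sum_{i\in S}w_ia_i$. Moreover, $\ip{a_i}{y_S}=1$ for $i\in S$, and $\kappa_S=\one^\top\Sigma_S^{-1}\one$.
\item If $S\neq\emptyset$ and $\kappa_S<\infty$, there is a well-centered $I\subseteq S$ with $y_I=y_S$.
\item Let $S$ be well-centered, and let $T=S\setminus\{\ell\}$, $\ell\in S$, be well-centered or empty. Then $\kappa_S>\kappa_T$ and $y_S=y_T+\sqrt{\kappa_S-\kappa_T}\;e_{\ell|T}$.
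\item There is a set $S$ with $|S|\ge\lceil d/2\rceil$ and $\kappa_S<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The vector $y=\sum_iw_ia_i$ satisfies $\ip{a_i}{y}=1$ for $i\in S$, and $\|y\|^2=\one^\top w$. For all $x\in\R^n$,
\begin{equation}\label{eq:pyth}
\|x\|^2-\|y\|^2=\|x-y\|^2+2\sum_{i\in S}w_i\big(\ip{a_i}{x}-1\big).
\end{equation}
The right-hand side is non-negative on $K_S$, so $y=y_S$.

(b) By the Karush--Kuhn--Tucker conditions, $y_S\neq0$ is a non-negative combination of those $a_i$, $i\in S$, with $\ip{a_i}{y_S}=1$. By Carath\'eodory's theorem for cones, we can write $y_S=\sum_{i\in I}w_ia_i$, where all $w_i>0$ and the $a_i$, $i\in I$, form a linearly independent subfamily of these. Then $\Sigma_Iw=\one$. So $I$ is well-centered, and $y_I=y_S$ by (a).

(c) By (a), $y_S-y_T$ lies in $L_S$ and is orthogonal to $L_T$. Hence it equals $\beta e_{\ell|T}$, where $\beta=\ip{y_S}{e_{\ell|T}}=w_\ell\ip{a_\ell}{e_{\ell|T}}>0$. Since $y_T\in L_T$, we have $\kappa_S=\kappa_T+\beta^2$.

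(d) Choose $g$ orthogonal to none of the $a_i$. One of $\pm g$ has a positive inner product with at least $\lceil d/2\rceil$ of them. A large multiple of that vector lies in the corresponding set $K_S$.
\end{proof}

For $\emptyset\ne T\subseteq S$ with $\kappa_T<\infty$, define the continuous function
\[
\chi_{S|T}(r)=\psi_S(r)/\psi_T(r)\in[0,1],\qquad r>r_T.
\]
Then
\begin{equation}\label{eq:mix}
\frac{p_S(t)}{p_T(t)}=\int\chi_{S|T}\,dQ_t,\qquad
Q_t(dr):=\frac{\psi_T(r)\,\P(R/t\in dr)}{p_T(t)},
\end{equation}
and $Q_t$ is a probability measure on $(r_T,\infty)$. The next lemma contains all that we need about the radius.

\begin{lemma}\label{lem:rad}
Let $\emptyset\ne T\subseteq S$ and $\kappa_S<\infty$.
\begin{enumerate}[(a)]
\item If $\theta<c<\infty$, then
\[
\inf_{(r_T,\,cr_T]}\chi_{S|T}\le\liminf_{t\to\infty}\frac{p_S(t)}{p_T(t)}
\le\limsup_{t\to\infty}\frac{p_S(t)}{p_T(t)}\le\sup_{(r_T,\,cr_T]}\chi_{S|T}.
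\]
\item If $\kappa_S>\kappa_T$, then $p_S(t)/p_T(t)\to0$ if and only if $\kappa_S\ge\theta^2\kappa_T$.
\item If $\kappa_S>\kappa_T$ and $\theta<\infty$, then $\liminf_{t\to\infty} p_S(t)/p_T(t)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By monotonicity and \eqref{eq:support}, for $A\in\{S,T\}$ and $r>r_A$,
\begin{equation}\label{eq:sandwich}
0<\psi_A(r)\,\Hb(rt)\le p_A(t)\le\Hb(r_At).
\end{equation}

(a) Choose $b\in(1,c/\theta)$. Since $c/b>\theta$,
\[
Q_t\big((cr_T,\infty)\big)\le\frac{\Hb(cr_Tt)}{\psi_T(br_T)\,\Hb(br_Tt)}\longrightarrow0 .
\]
The claim follows from \eqref{eq:mix}.

(b) Suppose $r_S\ge\theta r_T$. For $\delta>0$, apply (a) with $cr_T=r_S+\delta$. The function $\chi_{S|T}$ vanishes on $(r_T,r_S]$, and $\psi_T(r_S)>0$. Hence
\[
\limsup_{t\to\infty}\frac{p_S(t)}{p_T(t)}\le\frac{\psi_S(r_S+\delta)}{\psi_T(r_S)}.
\]
The right-hand side tends to $0$ as $\delta\downarrow0$, because $\psi_S$ is continuous and $\psi_S(r_S)=0$.

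Suppose instead $r_S<\theta r_T$, and choose $c\in(r_S/r_T,\theta)$. By \eqref{eq:sandwich},
\[
\frac{p_S(t)}{p_T(t)}\ge\psi_S(cr_T)\,\frac{\Hb(cr_Tt)}{\Hb(r_Tt)}.
\]
This has a positive upper limit, since $cr_T>r_S$ and $1<c<\theta$.

(c) Choose $r\in(r_T,r_S)$ and put $c=r_S/r>1$. By \eqref{eq:sandwich},
\[
\frac{p_S(t)}{p_T(t)}\le\frac{\Hb(crt)}{\psi_T(r)\Hb(rt)}.
\]
If the left-hand side had a positive lower limit, so would $\Hb(ct)/\Hb(t)$. Taking products, so would $\Hb(c^mt)/\Hb(t)$ for every $m\ge1$. This contradicts $\theta<\infty$.
\end{proof}

It remains to understand the case $\kappa_S=\kappa_T$. The two scales in the next proof are those of the usual Laplace analysis of joint tails \cite{HH,Has}. We apply them on a fixed sphere, so the law of $R$ plays no part.

\begin{lemma}\label{lem:local}
Let $I$ be well-centered and $I\subseteq S$, with $\ip{a_j}{y_I}\ge1$ for all $j\in S$. Put $S^0=\{j\in S\setminus I:\ip{a_j}{y_I}=1\}$, and assume that $a_j\notin L_I$ for $j\in S^0$. Let $N'$ be standard normal on $L_I^\perp$. Then
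\[
\lim_{r\downarrow r_I}\chi_{S|I}(r)=\P\big(\ip{a_j}{N'}>0\ \forall j\in S^0\big).
\]
\end{lemma}

\begin{proof}
Write $y=y_I$, $\kappa=\kappa_I$, $w=\Sigma_I^{-1}\one$ and $r^2=\kappa+\varepsilon$. Every $x$ with $\|x\|=r$ and $\ip{x}{y}>0$ has a unique representation
\[
x=\beta y+\varepsilon\xi+\sqrt\varepsilon\,\zeta,\qquad
\xi\in L_I\cap y^\perp,\quad\zeta\in L_I^\perp,
\]
where
\[
\beta=\Big(1+\frac{\varepsilon(1-\|\zeta\|^2)-\varepsilon^2\|\xi\|^2}{\kappa}\Big)^{1/2}.
\]
In these coordinates, the surface measure of the hemisphere is $\beta^{-1}\,d\xi\,d\zeta$ times a factor depending only on $\varepsilon$.

Suppose $x\in K_I$ and $\|x\|=r$. Then $\ip{x}{y}\ge\kappa$, so $x$ lies in this hemisphere. By \eqref{eq:pyth},
\[
\|x-y\|^2\le\varepsilon\qquad\text{and}\qquad
0\le\ip{a_i}{x-y}\le\varepsilon/(2w_i),\quad i\in I.
\]
The first bound gives $\|\zeta\|\le1$. Since the $a_i$, $i\in I$, are a basis of $L_I$, the second shows that the projection of $x-y$ on $L_I$ is $O(\varepsilon)$. Thus $(\xi,\zeta)$ lies in a bounded set that does not depend on $\varepsilon$.

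Uniformly on bounded sets, $\beta=1+\varepsilon(1-\|\zeta\|^2)/(2\kappa)+O(\varepsilon^2)$. Therefore, as $\varepsilon\downarrow0$,
\begin{align*}
\varepsilon^{-1}(\ip{a_i}{x}-1)&\to g_i(\xi,\zeta):=\ip{a_i}{\xi}+\frac{1-\|\zeta\|^2}{2\kappa},&&i\in I,\\
\varepsilon^{-1/2}(\ip{a_j}{x}-1)&\to\ip{a_j}{\zeta},&&j\in S^0,\\
\ip{a_j}{x}-1&\to\ip{a_j}{y}-1>0,&&j\in S\setminus(I\cup S^0).
\end{align*}
Each limit is a non-zero polynomial in $(\xi,\zeta)$, so it vanishes only on a null set.

The set $D=\{g_i>0\ \forall i\in I\}$ is open and contains the origin. It is bounded, because each of its points gives $x\in K_I$ for small $\varepsilon$. By dominated convergence,
\[
\chi_{S|I}(r)\longrightarrow
\frac{\operatorname{vol}\big(D\cap\{\ip{a_j}{\zeta}>0\ \forall j\in S^0\}\big)}{\operatorname{vol}(D)}.
\]
Since $D$ is invariant under orthogonal transformations of $\zeta$, this is the stated probability.
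\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:kwise}]
Theorem~\ref{thm:main} is the case $k=d$ of Theorem~\ref{thm:kwise}. Its last sentence follows from Lemma~\ref{lem:qp}(a), since all $\kappa_S$ are finite when $\Sigma$ is positive definite. We use below that singletons are well-centered, and that $\kappa_T\le\kappa_S$ for $T\subseteq S$.

\emph{Sufficiency.} Let $2\le|S|\le k$, $\ell\in S$ and $T=S\setminus\{\ell\}$. If $\kappa_S=\infty$, then $p_S\equiv0$. Otherwise $S$ and $T$ are well-centered, so $\kappa_S>\kappa_T$ by Lemma~\ref{lem:qp}(c). Lemma~\ref{lem:rad}(b) then gives $p_S/p_T\to0$.

\emph{Necessity.} Assume $k$-wise asymptotic independence. It suffices to show that every non-empty $S$ with $|S|\le k$ and $\kappa_S<\infty$ is well-centered. The inequalities in \eqref{eq:main} then follow from Lemmas~\ref{lem:qp}(c) and~\ref{lem:rad}(b).

Suppose that $S$ is a minimal counterexample. Then $|S|\ge2$, and all its non-empty proper subsets are well-centered. By Lemma~\ref{lem:qp}(b), $y_S=y_I$ for some $I\subsetneq S$. Choose $\ell\in S\setminus I$ and put $T=S\setminus\{\ell\}$. From $K_S\subseteq K_T\subseteq K_I$ we get $y_T=y_S$, and so $\ip{a_\ell}{y_T}\ge1$. There are three cases.
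\begin{itemize}
\item If $\ip{a_\ell}{y_T}>1$, then $\chi_{S|T}(r)\to1$ as $r\downarrow r_T$, by Lemma~\ref{lem:local} with $T$ in place of $I$.
\item If $\ip{a_\ell}{y_T}=1$ and $a_\ell\notin L_T$, the same lemma gives $\chi_{S|T}(r)\to1/2$.
\item Suppose $\ip{a_\ell}{y_T}=1$ and $a_\ell\in L_T$. The family $(a_i)_{i\in S}$ is linearly dependent, while all its proper subfamilies are independent. So there is a non-trivial relation $\sum_{i\in S}v_ia_i=0$, unique up to a scalar, and $L_{S\setminus\{j\}}=L_S$ for every $j\in S$.

The vector $y_T\in L_S$ has inner product $1$ with every $a_i$, $i\in S$. By Lemma~\ref{lem:qp}(a), it equals $y_{S\setminus\{j\}}$ for every $j\in S$. Hence $y_T=\sum_{i\in S}w^{(j)}_ia_i$, where $w^{(j)}_j=0$ and all other coefficients are positive.

For $i\ne j$, the difference $w^{(j)}-w^{(i)}$ is a multiple of $v$ which is positive at $i$ and negative at $j$. Thus $v_iv_j<0$ for all $i\ne j$, which forces $|S|=2$. Then $T=\{i\}$, $y_T=a_i$ and $\ip{a_\ell}{a_i}=1$. So $a_\ell=a_i$ and $\chi_{S|T}\equiv1$.
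\end{itemize}
In every case there is $r_0>r_T$ with $\chi_{S|T}\ge1/4$ on $(r_T,r_0]$. On $[r_0,\infty)$ we have $\chi_{S|T}\ge\psi_S(r_0)>0$. By \eqref{eq:mix}, $p_S/p_T$ is bounded away from zero, which contradicts \eqref{eq:def}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pair}]
Apply Theorem~\ref{thm:main} to $(X_i,X_j)$. If $|\rho_{ij}|<1$, the pair is well-centered with $\kappa_{\{i,j\}}=2/(1+\rho_{ij})$, while $\kappa_{\{i\}}=\kappa_{\{j\}}=1$. If $\rho_{ij}=-1$, then $\kappa_{\{i,j\}}=\infty$. If $\rho_{ij}=1$, then $\kappa_{\{i,j\}}=1$ and the pair is not well-centered.
\end{proof}

Let $\Sigma(\rho)$ be the matrix with all correlations equal to $\rho\in[-1/(d-1),1)$. For this matrix, every non-empty set $S$ with $1+(|S|-1)\rho>0$ is well-centered, and
\begin{equation}\label{eq:equi}
\kappa_S=\frac{|S|}{1+(|S|-1)\rho}.
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:rapid}]
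If $\theta=1$, the inequalities in \eqref{eq:main} are automatic, so (a) holds. If $\theta>1$, choose $\rho\in(0,1)$ with $2/(1+\rho)<\theta^2$. Then $\Sigma(\rho)$ satisfies \eqref{eq:gauss}, but by Proposition~\ref{prop:pair} no pair is asymptotically independent.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mix}]
Let $q(x)=\P(\|N\|>x)$, so that $\Hb(t)=\E\,q(t/V)$. Suppose $\theta<c_0<\infty$. For every $M>0$,
\[
\P(V\ge t/M)\,q(c_0M)\le\Hb(c_0t)=o(\Hb(t)).
\]
For every $c>1$,
\[
\Hb(ct)\le\P(V\ge t/M)+\Hb(t)\sup_{x>M}\frac{q(cx)}{q(x)}.
\]
Divide by $\Hb(t)$, let $t\to\infty$, and then let $M\to\infty$. Since $q$ is rapidly varying, we obtain $\theta=1$.

Now let $\Sigma$ be positive definite. By Proposition~\ref{prop:pair}, some pair is asymptotically independent exactly when $\theta=1$ rather than $\theta=\infty$. Theorem~\ref{thm:main} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:dim}}\label{app:B}

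We use the identity
\begin{equation}\label{eq:Theta}
1-\Theta(d,j)^{-2}=\frac{d}{j(d+1-j)}.
\end{equation}
It shows that $j=s$ minimizes $\Theta(d,j)$ over $2\le j\le\min(k,d-1)$.

\medskip\noindent\emph{Existence.}
Consider $\Sigma(\rho)$ with $\rho=-1/(d-1)$. Then $\kappa_{\I}=\infty$. For $2\le|S|=j\le d-1$, formula \eqref{eq:equi} gives $\kappa_S/\kappa_{S\setminus\{\ell\}}=\Theta(d,j)^2$. By Theorem~\ref{thm:kwise}, the copula is $k$-wise asymptotically independent if $\theta\le\Theta(d,s)$.

As $\rho\downarrow-1/(d-1)$, the ratios for $\Sigma(\rho)$ converge to these values, and the ratio for $j=d$ tends to infinity. So if $\theta<\Theta(d,s)$, some positive definite $\Sigma(\rho)$ also works. This proves (a) and the existence statement in (b).

\medskip\noindent\emph{The upper bound.}
Let $C^{\Sigma,R}$ be $k$-wise asymptotically independent. Call $S$ \emph{free} if the $a_i$, $i\in S$, are linearly independent. A free set has finite $\kappa_S$. By Theorem~\ref{thm:kwise}, for $1\le|S|\le s$ the following are therefore equivalent: $S$ is free, $\kappa_S<\infty$, and $S$ is well-centered.

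Let $f$ be the number of free sets of size $s$. Lemma~\ref{lem:qp}(d) gives $f\ge1$, and then \eqref{eq:main} gives $\theta<\infty$. Put $\eta=1-\theta^{-2}$. For a free set $T$ and $a_i,a_j\notin L_T$, let
\[
\rho_{ij|T}=\ip{e_{i|T}}{e_{j|T}}
\]
be the partial correlation. All sums over $(i,j)$ below run over ordered pairs with $i\neq j$.

\emph{Step 1: an inequality for each free set of size $s$.} Let $S$ be such a set, and put $b_i=e_{i|S\setminus\{i\}}$ for $i\in S$. By Lemma~\ref{lem:qp}(c) and \eqref{eq:main},
\begin{equation}\label{eq:b}
\ip{b_i}{y_S}=\sqrt{\kappa_S-\kappa_{S\setminus\{i\}}}\ge\sqrt\eta\,\|y_S\|.
\end{equation}
With $T=S\setminus\{i,j\}$ and $\rho=\rho_{ij|T}$, we have $b_i=(e_{i|T}-\rho\,e_{j|T})/\sqrt{1-\rho^2}$, and symmetrically for $b_j$. Hence $\ip{b_i}{b_j}=-\rho$. Summing \eqref{eq:b} over $i$ and using the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:step1}
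s^2\eta\le\Big\|\sum_{i\in S}b_i\Big\|^2=s-\sum_{(i,j)\text{ in }S}\rho_{ij|S\setminus\{i,j\}}.
\end{equation}

\emph{Step 2: an inequality for each free set of size $s-2$.} Let $T$ be such a set, possibly empty, and put $E_T=\{i:a_i\notin L_T\}$. Call distinct $i,j\in E_T$ \emph{partners over $T$} if $T\cup\{i,j\}$ is not free.

In that case $\kappa_{T\cup\{i,j\}}=\infty$, so a non-trivial non-negative combination of the corresponding vectors vanishes. Since $T$ is free, the coefficients of $a_i$ and $a_j$ are not both zero. Projecting on $L_T^\perp$ gives $e_{j|T}=-e_{i|T}$.

An index has at most one partner over $T$. Indeed, two partners $j,j'$ of $i$ would satisfy $e_{j|T}=e_{j'|T}$. They would then be partners of each other, which gives the contradiction $e_{j|T}=-e_{j'|T}$.

Let $\nu(T)$ be the number of $i\in E_T$ without a partner over $T$. In the expansion of the following square, the diagonal term of an index with a partner cancels against the term of its ordered partner pair. Thus
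\begin{equation}\label{eq:step2}
0\le\Big\|\sum_{i\in E_T}e_{i|T}\Big\|^2
=\nu(T)+\sum_{\substack{(i,j)\text{ in }E_T\\ T\cup\{i,j\}\text{ free}}}\rho_{ij|T}.
\end{equation}

\emph{Step 3: double counting.} Sum \eqref{eq:step1} over all free $S$ of size $s$, and \eqref{eq:step2} over all free $T$ of size $s-2$. The same partial correlations occur in both sums, so
\begin{equation}\label{eq:step3}
f\,(s^2\eta-s)\le\sum_T\nu(T).
\end{equation}
For a free set $B$ of size $s-1$, let $c(B)$ be the number of $j\notin B$ with $a_j\in L_B$. Let $m(B)$ be the number of $i\in B$ without a partner over $B\setminus\{i\}$. Summing over these sets $B$, we have
\[
\sum_T\nu(T)=\sum_Bm(B),\qquad sf=\sum_B\big(d+1-s-c(B)\big).
\]
For each $j$ counted by $c(B)$, choose $i\in B$ whose coefficient in the expansion of $a_j$ in the basis $(a_h)_{h\in B}$ is non-zero. Then $j$ is the partner of $i$ over $B\setminus\{i\}$. Partners are unique, so $j\mapsto i$ is injective. Since $s-1<d+1-s$, it follows that
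\begin{equation}\label{eq:count}
m(B)\le s-1-c(B)\le\frac{s-1}{d+1-s}\big(d+1-s-c(B)\big),
\end{equation}
and the second inequality is strict unless $c(B)=0$. Hence $\sum_T\nu(T)\le f\,s(s-1)/(d+1-s)$. Inserting this in \eqref{eq:step3} gives
\[
\eta\le\frac{d}{s(d+1-s)}.
\]
By \eqref{eq:Theta}, this says $\theta\le\Theta(d,s)$, which proves (c).

\medskip\noindent\emph{The equality case.}
Suppose that, in addition, $\theta=\Theta(d,s)$. Then every instance of \eqref{eq:b}, \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:count} is an equality. We draw three conclusions.
\begin{itemize}
\item All $c(B)$ vanish. So replacing one element of a free set of size $s$ by an element outside it gives a free set. Hence all sets of size $s$, and all smaller sets, are free.
\item We have $\kappa_{S\setminus\{i\}}=\theta^{-2}\kappa_S$ whenever $|S|=s$ and $i\in S$. By the same exchange argument, $\kappa$ is constant on sets of size $s$, and on sets of size $s-1$.
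\item We have $\sum_{i\notin T}e_{i|T}=0$ whenever $|T|=s-2$.
\end{itemize}
We show by downward induction on $m=s-2,\dots,0$ that $\kappa$ is constant on sets of size $m$, and that $\rho_{ij|T}=-1/(d-m-1)$ whenever $|T|=m$ and $i,j\notin T$ are distinct. At each stage we already know that $\kappa$ is constant on sets of size $m+1$, and on sets of size $m+2$.

Let $|T|=m$. By Lemma~\ref{lem:qp}(c), the vector $y_{T\cup\{i,j\}}-y_T$ lies in the span of $e_{i|T}$ and $e_{j|T}$, and it has the same inner product $(\kappa_{T\cup\{i\}}-\kappa_T)^{1/2}$ with both. Its squared norm is $\kappa_{T\cup\{i,j\}}-\kappa_T>0$. Therefore
\begin{equation}\label{eq:two}
(1+\rho_{ij|T})\big(\kappa_{T\cup\{i,j\}}-\kappa_T\big)=2\big(\kappa_{T\cup\{i\}}-\kappa_T\big).
\end{equation}
So $\rho_{ij|T}=:\rho_T$ does not depend on $(i,j)$.

If $m=s-2$, the relation $\sum_{i\notin T}e_{i|T}=0$ gives $\rho_T=-1/(d-m-1)$. If $m<s-2$, take distinct $h,i,j\notin T$. The induction hypothesis and the recursion for partial correlations give
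\[
-\frac1{d-m-2}=\rho_{ij|T\cup\{h\}}=\frac{\rho_T-\rho_T^2}{1-\rho_T^2}=\frac{\rho_T}{1+\rho_T},
\]
and again $\rho_T=-1/(d-m-1)$. Now \eqref{eq:two} yields
\[
(1-\rho_T)\kappa_T=2\kappa_{T\cup\{i\}}-(1+\rho_T)\kappa_{T\cup\{i,j\}},
\]
so $\kappa_T$ is the same for all $T$ of size $m$. This completes the induction. For $m=0$ we get $\rho_{ij}=-1/(d-1)$ for all $i\ne j$, which proves (b).\qed

\section{Proofs of Section \ref{sec:risk}}\label{app:C}

\begin{proof}[Proof of Theorem \ref{thm:risk}]
For $\gamma=\P(X_1>t)$ we have $\CTP_\gamma=p_{J^*}(t)/p_J(t)$. The $a_i$ are linearly independent, so all $\kappa_S$ are finite.

(a) If $\mu_1<1$, then $y_J\notin K_{J^*}$. Since $y_J$ is the unique minimizer in $K_J\supseteq K_{J^*}$, we have $\kappa_{J^*}>\kappa_J$. Lemma~\ref{lem:rad}(b) gives the limit $0$.

If $\mu_1\ge1$, Lemma~\ref{lem:local} applies both to $S=J$ and to $S=J^*$. The vector $(\ip{a_j}{N'})_{j\notin I}$ has the law of $Y$. It is non-degenerate, so $\P(Y_j>0\ \forall j\in J^0)>0$. For $S=J^*$, the set $S^0$ is $J^0\cup\{1\}$ if $\mu_1=1$, and $J^0$ if $\mu_1>1$. Hence $\chi_{J^*|J}=\chi_{J^*|I}/\chi_{J|I}$ converges to the stated value as $r\downarrow r_J=r_I$. Now let $c\downarrow1$ in Lemma~\ref{lem:rad}(a).

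(b) This is parts (b) and (c) of Lemma~\ref{lem:rad}.

(c) For $R\in\mathcal R_\vartheta$, let $c\downarrow\vartheta$ in Lemma~\ref{lem:rad}(a). Since $\chi_{J^*|J}$ is continuous at $\vartheta r_J$, the upper limit is at most the stated supremum.

For the reverse inequality, take $R=R_\vartheta$ and put $\pi_m=\P(R=\vartheta^m)$. By Example~\ref{ex:round}, $\P(R>\vartheta^m)=o(\pi_m)$ as $m\to\infty$. Fix $r\in(r_J,\vartheta r_J]$ and put $t_m=\vartheta^m/r$. If $R<\vartheta^m$, then $R/t_m\le r/\vartheta\le r_J$, and both $\psi_J$ and $\psi_{J^*}$ vanish at $R/t_m$. Hence
\[
p_S(t_m)=\pi_m\big(\psi_S(r)+o(1)\big),\qquad S\in\{J,J^*\}.
\]
So $p_{J^*}(t_m)/p_J(t_m)\to\psi_{J^*}(r)/\psi_J(r)$. Taking the supremum over $r$ finishes the proof.
\end{proof}

\end{document}
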